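Claude

*Autonomous unpublished manuscript*

Research Note

# On the expressiveness and approximability of relational Bayesian networks with noisy-or and mean

**Abstract**

We determine which distributions on large finite domains can be represented by relational Bayesian networks with the combination functions noisy-or and mean. Allowing auxiliary relations, and an error that vanishes as the domain grows, they are exactly the distributions that uniform constant-depth circuits can sample regardless of how the elements are named. No built-in order is needed. For networks without predefined relations we then characterize, up to vanishing error, all the ways in which a query probability can depend on the domain size $n$. The main consequence for inference is that all fixed queries to such networks can be approximated with constant absolute error in time polynomial in $\log n$ if and only if the exponential hierarchy collapses to ETIME. In particular, this is impossible if NETIME $\neq$ ETIME. Without any complexity assumption, they can be approximated deterministically in space polynomial in $\log n$.

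*Keywords:* Relational Bayesian networks; Approximate inference; Descriptive complexity; Convergence laws

## 1. Introduction

A probabilistic relational model is written once and then applied to domains of any size. It is therefore natural to measure the cost of inference as a function of the domain size $n$, with the model and the query held fixed. Jaeger [14] introduced this point of view and proved two results of opposite character. In every representation system that allows first-order conditioning, exact inference is not polynomial in $n$ unless NETIME = ETIME. In some of these systems, on the other hand, any fixed absolute error can be achieved in constant time.

The first result rests on an exact description of expressive power. The domain sizes at which a first-order sentence has a model form its spectrum, and by a theorem of Jones and Selman [17] the spectra are the sets in NETIME. The boundary of tractable exact inference has since been studied closely (Van den Broeck [29], Beame et al. [2], Jaeger [16]).

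The second result rests on a convergence law (Jaeger [13]): for large $n$ one simply returns the limit. Convergence laws are now known for further systems (Cozman and Mauá [6], Koponen [20], Koponen and Weitkämper [21]). As Jaeger pointed out, however, the argument says nothing about systems in which convergence fails.

Such systems arise with very modest means. Consider the relational Bayesian network

$$\begin{aligned}
\mathsf{carrier}(v)&:=0.1,\\
\mathsf{meets}(u,v)&:=\mathrm{mean}\{w=u\mid w\},\\
\mathsf{ill}(u)&:=\text{n-or}\{0.3\cdot\mathsf{meets}(u,v)\cdot\mathsf{carrier}(v)\mid v\}.
\end{aligned}\tag{1}$$

The second declaration gives each atom the probability $1/n$, so that the expected number of contacts of a person does not grow with the population. The marginals in (1) converge, but sparse relations and random functions can make first-order probabilities oscillate (Compton, Henson and Shelah [5], Shelah and Spencer [26], Tyszkiewicz [28]). For random ordered graphs, Shelah [25] and Boppana and Spencer [3] showed that oscillations must be slow. Demin and Zhukovskii [7] compare random structures by the probability sequences they generate, taken modulo null sequences. None of this tells us which sequences relational Bayesian networks generate, or how hard their values are to approximate.

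In this paper we answer both questions for networks with noisy-or and mean. We first show that, asymptotically and with auxiliary relations, these networks represent exactly the distributions that can be sampled in uniform constant depth under arbitrary naming of the elements (Theorem 5). For networks without predefined relations we then prove a smoothness law that remains informative for very small probabilities (Theorem 8), and characterize the probability sequences up to vanishing error (Theorem 9). This leads to a counterpart of the Jones–Selman theorem for approximate inference (Theorem 12), and to a necessary and sufficient condition for approximation in polylogarithmic time (Theorem 13). The results on vanishing or constant absolute error of queries extend to networks that also use maximum and minimum (Theorem 15).

The closest earlier characterizations are those of Cozman and Mauá [6] and of Eickmeyer and Grohe [9]. The former capture PP by exact threshold queries to first-order Bayesian network specifications. The latter capture randomized constant depth by first-order logic with random relations, on structures with built-in arithmetic. On unordered structures they capture BPP, generating an order from random bits in fixed-point logic with counting. Our networks have neither arithmetic nor counting quantifiers, and the main step is to show that a single sparse relation can take their place.

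## 2. Model representation systems and samplers

We identify $n$ with $\{0,\ldots,n-1\}$ and take logarithms to base 2. Vocabularies are finite and relational, and may contain nullary symbols. Let $R$ be a vocabulary of *predefined* relations and $S$ a vocabulary of *random* relations. A *model* $Q$ assigns to every $R$-structure $\mathcal A$ with a domain $n\geq1$ a probability measure $Q_{\mathcal A}$ on the $S$-structures over $n$. If $R$ is empty we write $Q_n$. Distances between measures are total variation distances.

The following definition is that of Jaeger [12,15], without recursion and with two combination functions.

**Definition 1.** *Probability formulas* are built as follows.

- Rational constants in $[0,1]$ are probability formulas. So are atoms $\mathsf r(\boldsymbol v)$ and $v=w$, with values 0 and 1.
- If $F_1,F_2,F_3$ are probability formulas, so is $F_1F_2+(1-F_1)F_3$.
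- If $F_1,\ldots,F_k$ are probability formulas, and $c(\boldsymbol v,\boldsymbol w)$ is a quantifier-free formula over $R$ and equality, then $\mathrm{comb}\{F_1,\ldots,F_k\mid\boldsymbol w;c\}$ is a probability formula. Its value at $\boldsymbol a$ is obtained by applying comb to the multiset of all $F_i(\boldsymbol a,\boldsymbol b)$ for which $c(\boldsymbol a,\boldsymbol b)$ holds. Here comb is either the arithmetic mean or $\text{n-or}\{p_j\}=1-\prod_j(1-p_j)$. The empty multiset has value 0.

A *relational Bayesian network*, or simply *network*, $\Phi$ is a sequence of declarations $\mathsf r_i(\boldsymbol v):=F_i(\boldsymbol v)$, where $F_i$ is over $R\cup\{\mathsf r_1,\ldots,\mathsf r_{i-1}\}$. The model $P^\Phi$ generates $\mathsf r_1,\mathsf r_2,\ldots$ in turn, making the atoms $\mathsf r_i(\boldsymbol a)$ true independently with probabilities $F_i(\boldsymbol a)$.

As in [14], our lower bounds do not depend on this syntax. A *model representation system* is any collection of representations $\Phi$, each denoting a model $P^\Phi$.

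**Definition 2.** A model representation system *allows first-order conditioning* if every representation can be extended by a relation defined by a given first-order formula, possibly together with auxiliary relations, without changing the distribution of the old relations.

It *has a sparse relation* if, for all $R$ and $S$, it represents a model in which the $S$-relations are uniformly distributed and an additional binary relation $\mathsf b$, independent of them, is distributed in one of two ways:

- the atoms of $\mathsf b$ are independent with probability $1/n$; or
- $\mathsf b(u,v)$ holds iff $f(v)=u$, for a uniformly random function $f:n\to n$.

A representation $\Phi$, whose vocabulary may be larger than $S$, *asymptotically represents* $Q$ if the distance between $Q_{\mathcal A}$ and the $S$-marginal of $P^\Phi_{\mathcal A}$ tends to 0 as $n\to\infty$, uniformly in $\mathcal A$.

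The first condition is the conclusion of Lemma 3 in [14], with predefined relations admitted. The random function is the simplest form of the reference uncertainty of Koller and Pfeffer [19]. Networks satisfy both conditions: convex combinations express the connectives, noisy-or expresses existential quantification, and (1) contains a sparse relation.

Next we describe the computational side. We equip a number $N$ with its order $<$ and the relation $\mathrm{BIT}(y,i)$, which says that the $i$th binary digit of $y$ is 1. First-order formulas over $(N,<,\mathrm{BIT})$ correspond to DLOGTIME-uniform circuits of constant depth and polynomial size, i.e., to uniform $\mathrm{AC}^0$ (Barrington, Immerman and Straubing [1]). We use three standard facts.

- **(A1)** Addition and multiplication are definable. For fixed $k$, order, BIT and arithmetic on $N^k$ are definable, with $k$-tuples read as numerals in base $N$ (Immerman [11], Schweikardt [24]).
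- **(A2)** Every predicate decidable in alternating time $\mathrm O(\log N)$ with a bounded number of alternations is definable [1,11].
- **(A3)** For fixed $k$, one can express that a definable set has at most $\lceil\log N\rceil^k$ elements, and then define its cardinality (Durand, Lautemann and More [8]).

**Definition 3.** A *sampler* consists of a first-order formula $\sigma_{\mathsf s}(\boldsymbol v)$ for each $\mathsf s\in S$. These formulas may use $<$, BIT, a unary symbol $U$, the symbols of $R$, and additional *coin symbols*.

A *placement* of $\mathcal A$ is an injection $\pi:n\to N$, for any $N\geq n$. Interpret $U$ as $\pi(n)$, the symbols of $R$ by their images under $\pi$, and the coin symbols by independent uniformly random relations on $N$. The *output* is the random $S$-structure over $n$ in which $\mathsf s(\boldsymbol a)$ holds iff $\sigma_{\mathsf s}(\pi\boldsymbol a)$ does.

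A model $Q$ is *constant-depth samplable* if, for some sampler, the distance between the output distribution and $Q_{\mathcal A}$ tends to 0 as $n\to\infty$, uniformly in $\mathcal A$, $N$ and $\pi$.

Thus the elements carry numerical names, as in a database. The sampler may compute with the names, but must work for every choice of them. The names need not be consecutive, so they do not reveal $n$.

The following lemma uses the multilinearity of noisy-or and mean, which also underlies the decomposition of probability formulas in [15].

**Lemma 4.** *For every network $\Phi$ there is a sampler whose output distribution is within $2^{-N}$ of $P^\Phi_{\mathcal A}$, for every $\mathcal A$ and every placement with $N$ sufficiently large.*

**Proof.** For each probability formula $F(\boldsymbol v)$ we construct a first-order formula $F^*(\boldsymbol v)$ with coin symbols such that, for every placed structure in the vocabulary of $F$ and every $\boldsymbol a$,

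$$\big|\Pr[F^*(\pi\boldsymbol a)]-F(\boldsymbol a)\big|\leq N^{\mathrm O(1)}2^{-N^2}.\tag{2}$$

Different occurrences of subformulas of $F$ receive different coin symbols. We write $F^*[\boldsymbol y]$ for the result of adding $\boldsymbol y$ to the arguments of all coin symbols in $F^*$. Different values of $\boldsymbol y$ give independent copies of $F^*$.

An atom is translated by itself. For a constant $q$, compare a string of $N^2$ coins with the binary expansion of $q$, which is eventually periodic and hence definable. A convex combination becomes $(F_1^*\wedge F_2^*)\vee(\neg F_1^*\wedge F_3^*)$. A noisy-or becomes

$$\bigvee_i\exists\boldsymbol w\in U\,\big(c(\boldsymbol v,\boldsymbol w)\wedge F_i^*[\boldsymbol w](\boldsymbol v,\boldsymbol w)\big).$$

For a mean, give a priority of $N^2$ coins to each pair $(i,\boldsymbol w)$ with $\boldsymbol w$ in $U$ and $c(\boldsymbol v,\boldsymbol w)$. Assert that some pair has strictly smallest priority and satisfies $F_i^*(\boldsymbol v,\boldsymbol w)$. Ties have probability at most $N^{\mathrm O(1)}2^{-N^2}$, and in their absence the selected pair is uniform. In each case (2) follows by induction.

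Now let $\sigma_{\mathsf r_i}(\boldsymbol v)$ be $F_i^*[\boldsymbol v](\boldsymbol v)$, with the earlier symbols $\mathsf r_j$ subsequently replaced by $\sigma_{\mathsf r_j}$. Given the earlier relations, the atoms of $\mathsf r_i$ are independent and satisfy (2). Summing the errors over the polynomially many atoms proves the lemma. □

## 3. Expressiveness: Distributions

Our first theorem says that Lemma 4 has a converse, and that the converse uses nothing beyond Definition 2.

**Theorem 5.** *For every model $Q$ the following are equivalent.*

- *(a) $Q$ is constant-depth samplable.*
- *(b) $Q$ is asymptotically represented in every system that allows first-order conditioning and has a sparse relation.*
- *(c) $Q$ is asymptotically represented by a network with noisy-or and mean.*

For the proof we have to produce numbers and names on a domain that has no structure of its own. We start from a familiar device: a random relation lets first-order quantifiers range over all relations on a very small set (Kaufmann and Shelah [18]; see also [5,26,28]). Two further things are needed here. The arithmetic must be large enough to name every element. It must also be defined without parameters, since different choices of parameters would give different outputs.

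**Lemma 6.** *Let $A$ be an $n$-element set carrying a sparse relation $\mathsf b$ and independent uniform relations $\mathsf e_2,\mathsf e_3,\mathsf t,\mathsf w$ of arities $3,4,5,8$. There are fixed first-order formulas without parameters that, with probability $1-\mathrm o(1)$, define a set $D\subseteq A^4$, relations making $D$ isomorphic to some $(N,<,\mathrm{BIT})$, and an injection $\pi:A\to D$.*

**Proof.** We assume $n$ large, and discard a bounded number of events of probability $\mathrm o(1)$.

*Quantifying over small relations.* For $j\in\{2,3\}$, call $K\subseteq A$ *$j$-coded* if every $j$-ary relation on $K$ has the form $\{\boldsymbol y\in K^j\mid\mathsf e_j(z,\boldsymbol y)\}$ for some $z\in A$. For definable $K$ this is a first-order property: it suffices to say that the relations of this form are closed under changing the truth value of one tuple.

A $j$-coded set satisfies $|K|^j\leq\log n$. Conversely, we may assume that every set with $|K|^j\leq\frac12\log n$ is $j$-coded, because the probability of an exception is at most

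$$(n+1)^{\log n}\sqrt n\,(1-n^{-1/2})^n=\mathrm o(1).$$

*Finding small sets.* Put $K_x=\{y\mid\mathsf b(x,y)\}$ and $h_0=\lfloor(\frac12\log n)^{1/3}\rfloor$. For both kinds of sparse relation, $|K_x|$ is binomial with parameters $n$ and $1/n$. Hence

$$\Pr[|K_x|=h_0]\geq\tfrac14h_0^{-h_0}=n^{-\mathrm o(1)}.$$

The number of $x$ with $|K_x|=h_0$ therefore has expectation $n^{1-\mathrm o(1)}$. It is a function of $n$ independent variables (the sets $K_x$, or the values of $f$), each of which affects it by at most 2. By the bounded differences inequality we may assume that it is positive.

Call $K_x$ *light* if it is 3-coded, and let $h$ be the largest size of a light set. Then $h_0\leq h\leq(\log n)^{1/3}$. The union of two light sets is 2-coded, since $4(\log n)^{2/3}\leq\frac12\log n$. We can therefore quantify over binary relations on such a union. In particular, we can compare the sizes of light sets, and define the set of $x$ for which $K_x$ is light of size $h$.

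*Choosing one ordered set.* A *candidate* is a light set $K$ of size $h$ together with a linear order on $K$. Every candidate is described by two parameters $x,z$, so there are at most $n^2$ candidates. The *word* of a candidate lists the truth values of $\mathsf t$ on $K^5$ in lexicographic order.

Consider distinct candidates, with increasing enumerations $a_1,\ldots,a_h$ and $a'_1,\ldots,a'_h$. Choose $i$ with $a_i\neq a'_i$. Equality of their words requires

$$\mathsf t(a_i,a_{j_1},\ldots,a_{j_4})\leftrightarrow\mathsf t(a'_i,a'_{j_1},\ldots,a'_{j_4})$$

for all $j_1,\ldots,j_4$. These $h^4$ conditions involve pairwise distinct atoms, and the candidates do not depend on $\mathsf t$. Thus two candidates have the same word with probability at most $n^42^{-h_0^4}=\mathrm o(1)$, and we assume that this does not happen.

The order isomorphism between two candidates is a binary relation on their union. The lexicographic comparison of their words is therefore first-order. It follows that the candidate $(K,\prec)$ with the least word is definable without parameters.

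*Constructing the numbers.* On $(K,\prec)$, BIT is the unique binary relation that gives the first element no nonzero digits and obeys the rule for adding 1. This is a first-order condition on a binary relation on $K$, so BIT is definable. By (A1), $I=K^4$ carries a definable copy of $(h^4,<,\mathrm{BIT})$. Note that $h^4>4\log n$.

Every $\boldsymbol z\in A^4$ determines a string $(\mathsf w(\boldsymbol z,i))_{i\in I}$, and these $n^4$ strings are independent and uniform. Let $\ell$ be the largest number such that all strings of length $\ell$ occur as prefixes. Then $\ell\leq4\log n$, and $\ell$ is definable as an element of $I$, again by closure under changing one digit.

With probability at least $1-2n^3(1-1/(2n^3))^{n^4}=1-\mathrm o(1)$ we have $\ell\geq\lceil3\log n\rceil$. With probability at least $1-1/n$, the strings of the $n$ tuples $(a,a,a,a)$ have distinct prefixes of length $\lceil3\log n\rceil$. Assume both, and put

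$$N=2^\ell,\qquad\mathrm{val}(\boldsymbol z)=\sum_{i<\ell}\mathsf w(\boldsymbol z,i)\,2^i.$$

Then val maps $A^4$ onto $N$, and $a\mapsto\mathrm{val}(a,a,a,a)$ is injective.

Comparison of values is first-order. So is $\mathrm{BIT}(\mathrm{val}(\boldsymbol z),\mathrm{val}(\boldsymbol z'))$: it says that there is $i<\ell$ with $\mathsf w(\boldsymbol z,i)$ such that $\mathsf w(\boldsymbol z',k)\leftrightarrow\mathrm{BIT}(i,k)$ for all $k<\ell$. Finally, the values of the tuples $(a,a,a,a)$ order $A$ linearly, and hence $A^4$ lexicographically. Let $D$ contain the first tuple of each value, and let $\pi(a)$ be the member of $D$ with value $\mathrm{val}(a,a,a,a)$. □

**Proof of Theorem 5.** Networks form a system as in (b), so (b) implies (c). Lemma 4 shows that (c) implies (a).

Assume (a), and fix a sampler for $Q$. Take a representation containing the relations of Lemma 6 and, for each $k$-ary coin symbol, a further uniform relation of arity $4k$. In each $\sigma_{\mathsf s}$ let the variables range over $D$. Replace order and BIT by their definitions, $U$ and the predefined relations by their images under $\pi$, and the coin symbols by the new relations. First-order conditioning now lets us define $\mathsf s(\boldsymbol v)$ as $\sigma_{\mathsf s}(\pi\boldsymbol v)$.

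Condition on any outcome of the relations of Lemma 6 for which its conclusion holds. The new relations restrict to independent uniform relations on $D$. Hence the $S$-relations have exactly the output distribution of the sampler for the placement $\pi$. This is within $\mathrm o(1)$ of $Q_{\mathcal A}$, uniformly in the outcome and in $\mathcal A$. The remaining outcomes have total probability $\mathrm o(1)$. □

For example, some network asymptotically represents a uniformly random linear order, since a sampler can sort by random priorities. Also, if a sentence $\psi$ always has probability at least $n^{-k}$ under $P^\Phi$, then another network asymptotically represents $P^\Phi(\cdot\mid\psi)$: run $N^{k+1}$ copies of the sampler of Lemma 4 and select the first that satisfies $\psi$.

Equality, which [14] singled out as a source of complexity, is not needed in (c). For a uniform binary relation $\mathsf e$, it coincides with $\forall z(\mathsf e(u,z)\leftrightarrow\mathsf e(v,z))$ except with probability at most $n^22^{-n}$.

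For classification problems Theorem 5 takes a familiar form. An isomorphism-closed class of $R$-structures is *domain independent* if membership is unaffected by adding or deleting elements that occur in no tuple. It is in *uniform* $\mathrm{BPAC}^0$ if a sentence over $R$, $<$, BIT and coin symbols decides it with error at most $1/3$.

**Corollary 7.** *A domain independent class is decided with error at most $1/3$ by a nullary atom of a network if and only if it is in uniform $\mathrm{BPAC}^0$.*

**Proof.** In both directions, finitely many exceptional structures can be treated by first-order descriptions. Given a network, apply Lemma 4 with $N=n$ and take the majority of a constant number of copies. Given a sentence, take the majority of $\lceil\log N\rceil$ copies, using (A3). Its error then tends to 0. A placement only renames elements and adds isolated ones, so we have a sampler for the indicator of the class. Apply Theorem 5. □

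## 4. Expressiveness: Dependence on the domain size

In this section and the next, $R$ is empty. A *query* $\phi$ is a first-order sentence that may contain constants for fixed domain elements. We abbreviate $P_n^\Phi(\phi)$ by $P_n$.

In Lemma 4 we can use the increasing placement onto $U$, under which the constants are definable. We obtain a sentence $\phi^*$ such that, for large $N$ and every $U\subseteq N$ large enough to interpret the constants,

$$\big|\Pr[\phi^*]-P_{|U|}\big|\leq2^{-N}.\tag{3}$$

This restricts how quickly $P_n$ can change.

**Theorem 8.** *For every network without predefined relations and every query there is a constant $c$ such that, for all sufficiently large $n$,*

$$|P_{n+1}-P_n|\leq\frac{(\log n)^c}{n}\,P\log\frac2P,\qquad\text{where }P=\max(P_n,P_{n+1}).\tag{4}$$

*For $P=0$ the right hand side is read as 0.*

The idea of deriving smoothness from the low sensitivity of circuits is due to Boppana and Spencer [3], who obtained an absolute bound $(\log n)^c/n$ for random ordered graphs. The factor $P\log(2/P)$ will allow us to treat improbable evidence.

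We use the following form of the switching lemma (Rossman [23], Harsha, Molli and Shankar [10]). Let $g$ be computed by an unbounded fan-in Boolean formula of fixed depth and size $M$. There is a positive integer $\lambda\leq(\log M)^{\mathrm O(1)}$ with this property: if each variable is left free independently with probability $p$, and otherwise fixed uniformly at random, then the restricted function has decision tree depth at least $t$ with probability at most $(p\lambda)^t$.

**Proof of Theorem 8.** Let $\mathrm{sens}(x)$ be the number of bits of $x$ whose individual change alters $g(x)$. For uniform $x$ and integers $t\geq1$ we claim that

$$\Pr[\mathrm{sens}(x)\geq2\lambda t]\leq2^{1-t}.\tag{5}$$

Leave each variable free with probability $1/(2\lambda)$, and fix the others according to $x$. If $\mathrm{sens}(x)\geq2\lambda t$, then at least $t$ sensitive bits are free with probability at least $1/2$, because a binomial distribution with integer mean has that mean as its median. On input $x$, a decision tree for the restricted function must read all these bits. The switching lemma now gives (5).

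Take $N=2n+1$, and let $g$ be the truth value of $\phi^*$ as a function of the bits of $U$ and the coins. Then $\lambda\leq(\log n)^{\mathrm O(1)}$. Write $\{m,m'\}=\{n,n+1\}$ with $P_m=P$, and let $p_m,p_{m'}$ be the probabilities of $g=1$ given $|U|=m$ and $|U|=m'$, respectively.

Choose $x$ uniformly subject to $|U|=m$. This condition has probability at least $1/(2n+2)$. Exactly $n+1$ single-bit changes of $U$ produce a set of size $m'$. Making one of them at random gives an input $x'$ that is uniform subject to $|U|=m'$. By (5),

$$p_m-p_{m'}\leq\Pr[g(x)=1,\ g(x')=0]\leq p_m\frac{2\lambda t}{n+1}+(2n+2)2^{1-t}.$$

If $P\leq2^{-n}$, then (4) is trivial, since its right hand side is at least $P$. Otherwise the error in (3) is at most $P/n$, and $p_m\leq2P$. With $t=\lceil\log(1/P)\rceil+\lceil2\log n\rceil+3$ we obtain

$$P_m-P_{m'}\leq(4\lambda t+3)P/n.$$

Since $t\leq(2\log n+5)\log(2/P)$, this proves (4). □

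If one of $P_n,P_{n+1}$ is zero, (4) shows that the other is at most $2^{1-n/(\log n)^c}$. The changes between zero and nonzero probability on which the lower bound of [14] depends can therefore occur only at nearly exponentially small probabilities. For instance, although a network can generate a linear order, it generates a perfect matching with probability at most $2^{1-n/(\log n)^c}$.

We can now describe all possible probability sequences. Call $f:\mathbb N\to[0,1]$ *steady* if, for some integer $c\geq1$,

$$\max\big\{|f(m)-f(n)|:\ |m-n|\leq n/(\log n)^c\big\}\longrightarrow0\qquad(n\to\infty).$$

**Theorem 9.** *Let $f:\mathbb N\to[0,1]$. There are a network without predefined relations and a query with $P_n-f(n)\to0$ if and only if*

- *(i) $f$ is steady, and*
- *(ii) some sentence $\theta$ over $<$, BIT and coin symbols has probability $f(n)+\mathrm o(1)$ on the domain $n$.*

*In that case the query can be taken to be a nullary atom, in any system that allows first-order conditioning and has a sparse relation.*

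**Proof.** Since $P\log(2/P)\leq2$, summing (4) shows that $P_n$ is steady, and hence so is any $f$ with $P_n-f(n)\to0$. Condition (ii) follows from (3) with $U=N=n$.

Conversely, assume (i), with exponent $c$, and (ii). We construct a sampler that estimates $n=|U|$ and evaluates $\theta$ on the estimate. Put $\delta=(\log N)^{-c}$ and $L=\lceil\log N\rceil^{2c+1}$. Give every element of $U$ a string of coins. For $0\leq j\leq\log N$, let $U_j$ consist of the elements whose first $j$ coins are zero. Take the least $j$ with $|U_j|\leq L$, and put $m=\min(N,2^j|U_j|)$. If there is no such $j$, put $m=N$. The initial segment $m$ of $N$ is definable by (A1) and (A3).

If $n\leq L$, then $m=n$. Otherwise choose $j^*$ with $L/4\leq n2^{-j^*}<L/2$. By Chernoff's bound, all $j\leq j^*$ satisfy $\big|2^j|U_j|-n\big|\leq\delta n$, except with probability at most

$$2(1+\log N)\exp(-\delta^2L/12)=\mathrm o(1).$$

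In that event $|U_{j^*}|\leq L$. The selected $j$ is then at most $j^*$, and $|m-n|\leq\delta n\leq n/(\log n)^c$.

Evaluate $\theta$ on the segment $m$ with fresh coins. By (i) and (ii), it holds with probability $f(n)+\mathrm o(1)$, uniformly in the placement. Theorem 5 completes the proof. □

It follows that the exponent in (4) cannot be chosen independently of the network. For large $j$ and $2^j\leq n<2^{j+1}$, put $w=2^{j-k\lceil\log j\rceil}$, and let $f(n)$ be the distance from $n/w$ to the nearest even integer. For every fixed $k\geq1$ this function satisfies (i) and (ii), and it moves from 0 to 1 within $n/j^k$ steps.

The following special case is the source of our lower bounds. The *linear-time hierarchy* consists of the languages decidable in alternating linear time with a bounded number of alternations.

**Corollary 10.** *Let $g:\mathbb N\to\{0,1\}$, and suppose that $\{1^j\mid g(j)=1\}$ is in the linear-time hierarchy. Then every system that allows first-order conditioning and has a sparse relation contains a representation with a nullary atom for which $P_{2^j}-g(j)\to0$.*

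**Proof.** Put $f(2^j)=g(j)$ and interpolate linearly. The slope at $n$ is at most $2/n$ in absolute value, so $f$ is steady. On a domain with $2^j\leq n<2^{j+1}$, use $j$ coins to draw $y<2^j$. Output $g(j+1)$ if $y<n-2^j$, and $g(j)$ otherwise. This is first-order by (A1) and (A2), and gives 1 with probability $f(n)$. Apply Theorem 9. □

## 5. Complexity: Approximate inference

The network and the query are now fixed, and $n$ is given in binary. Sampling the ground network achieves a fixed absolute error in randomized time polynomial in $n$. The question left by [14] is how far below this one can get when $P_n$ does not converge.

To treat absolute and relative errors together, call $z$ a *$t$-estimate* of $p$, for an integer $t\geq1$, if

$$|z-p|\leq p/t+2^{-t}.$$

For $A\subseteq\mathbb N$, let $A^{\mathrm{un}}$ and $A^{\mathrm{bin}}$ be its unary and binary encodings. PH is the polynomial hierarchy. The *exponential hierarchy* EH consists of the languages decidable in alternating time $2^{\mathrm O(m)}$ with a bounded number of alternations, $m$ being the input length. Its lowest levels are ETIME and NETIME. By padding, $A^{\mathrm{bin}}\in\mathrm{EH}$ iff $A^{\mathrm{un}}\in\mathrm{PH}$, and $A^{\mathrm{bin}}\in\mathrm{ETIME}$ iff $A^{\mathrm{un}}\in\mathrm P$.

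**Theorem 11.** *For every network without predefined relations and every query, a $t$-estimate of $P_n$ can be computed deterministically in time polynomial in $\log n$ and $t$, with an oracle for a unary language in* PH. *In particular, it can be computed without an oracle in space polynomial in $\log n$ and $t$.*

We use two known results. Braverman [4] shows that, for circuits of fixed depth and size $M$, replacing uniform inputs by $k$-wise independent ones changes the acceptance probability by at most $\varepsilon$, for some $k=(\log(M/\varepsilon))^{\mathrm O(1)}$. By the relativized form of Stockmeyer's theorem [27], the number of witnesses of a predicate in PH can be approximated with relative error $1/t$ in deterministic time polynomial in the input length and $t$, with an oracle in PH. The removal of exponentially many coins by a generator for constant-depth circuits follows Nisan and Wigderson [22].

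**Proof of Theorem 11.** We first allow an arbitrary oracle in PH. In (3) take $U=n$ and $N=\max(n,t+2,N_0)$, with $N_0$ a sufficiently large constant. Replace the coins by $k$-wise independent bits, where $k$ is given by Braverman's theorem for $\varepsilon=2^{-t-2}$. The resulting probability $p$ of $\phi^*$ satisfies $|p-P_n|\leq2^{-t-1}$.

To generate the bits, index the coins by elements of a field of characteristic 2 and size $N^{\mathrm O(1)}$, evaluate a random polynomial of degree less than $k$, and take one coordinate of each value. The description of the polynomial has length polynomial in $\log n$ and $t$, and each coin can be computed from it in polynomial time. The quantifiers of $\phi^*$ range over numbers with $\mathrm O(\log N)$ digits. Hence the statement that a given polynomial makes $\phi^*$ true is a predicate in PH. Stockmeyer's algorithm returns a number $z(n,t)$ within $p/t$ of $p$, and this is a $t$-estimate of $P_n$.

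Next we show that only a few leading digits of $n$ matter. Suppose that (4) holds from $n_0$ on, with an integer $c$. Put $s=t+2$ and $Y_m=P_m+2^{1-s}$. For $0\leq P\leq1$ we have $P\log(2/P)\leq s(P+2^{1-s})$, as one sees by distinguishing $P\geq2^{1-s}$ from $P<2^{1-s}$. Thus, for $m\geq n_0$,

$$\min(Y_m,Y_{m+1})\geq\Big(1-\frac{s(\log m)^c}{m}\Big)\max(Y_m,Y_{m+1}).\tag{6}$$

Let $B=16st\lceil\log n\rceil^c+n_0$. If $n\leq2B$, put $e=0$. Otherwise let $2^e$ be the largest power of 2 not exceeding $n/B$. Put $u=\lfloor n/2^e\rfloor$ and $n'=u2^e$. In both cases $u\leq2B$.

If $n'\neq n$, there are at most $n/B$ steps from $n'$ to $n$, all at sizes at least $n/2\geq n_0$. Multiplying the inequalities (6) shows that the smaller of $Y_n,Y_{n'}$ is at least $1-1/(8t)$ times the larger. Consequently

$$|P_{n'}-P_n|\leq\frac{P_n+2^{-t-1}}{7t},$$

and $z(n',4t)$ is a $t$-estimate of $P_n$.

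Finally, use a polynomial tupling function to define

$$T=\{\langle u,e,t,i\rangle\mid\text{the $i$th bit of the output }z(u2^e,4t)\text{ is }1\},$$

with outputs written in a self-delimiting code. By the first part, $T^{\mathrm{un}}\in\mathrm{PH}$. The four numbers in each required oracle query are polynomial in $\log n$ and $t$, so the queries can be written in unary. The last assertion follows from $\mathrm{PH}\subseteq\mathrm{PSPACE}$. □

These estimates also yield conditional probabilities. Let $\psi$ be evidence with $P_n^\Phi(\psi)>0$. Start with $t$ a sufficiently large multiple of $1/\varepsilon$, and double it until the estimate for $\psi$ is at least $2t2^{-t}$. At that point $P_n^\Phi(\psi)\geq t2^{-t}$, so the estimates for $\psi$ and $\phi\wedge\psi$ both have error at most $2P_n^\Phi(\psi)/t$. Their quotient is within $\varepsilon$ of $P_n^\Phi(\phi\mid\psi)$, and the final $t$ is

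$$\mathrm O\big(1/\varepsilon+\log(1/P_n^\Phi(\psi))\big).\tag{7}$$

For fixed $\varepsilon$ and evidence of probability at least $2^{-(\log n)^{\mathrm O(1)}}$, deterministic inference therefore takes polylogarithmic space and quasi-polynomial time. Since the oracle is unary, computing $t$-estimates is not NP-hard unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, even with $n$ in binary and $t$ in unary.

Theorem 11 and Corollary 10 combine into a counterpart of the Jones–Selman theorem.

**Theorem 12.** *Let $A\subseteq\mathbb N$ have indicator function $\chi_A$. Then $A^{\mathrm{bin}}\in\mathrm{EH}$ if and only if there are a network without predefined relations, a query, and an integer $c\geq1$ such that*

$$P_{2^{a^c}}-\chi_A(a)\longrightarrow0\qquad(a\to\infty).\tag{8}$$

**Proof.** If $A^{\mathrm{bin}}\in\mathrm{EH}$, then for some $c$ the language $A^{\mathrm{un}}$ is decidable in alternating time $\mathrm O(a^c)$ with a bounded number of alternations. Thus $\{1^{a^c}\mid a\in A\}$ is in the linear-time hierarchy, and Corollary 10 gives (8).

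Conversely, under (8) a 10-estimate at $n=2^{a^c}$ determines $\chi_A(a)$ for all large $a$. Since $\log n=a^c$, Theorem 11 gives $A^{\mathrm{un}}\in\mathrm{PH}$. □

We arrive at our main result on complexity.

**Theorem 13.** *For networks with noisy-or and mean and without predefined relations, the following are equivalent.*

- *(a)* EH = ETIME.
- *(b) For every network and query, $P_n$ can be approximated deterministically with absolute error $1/4$ in time polynomial in $\log n$.*
- *(c) For every network and query, a $t$-estimate of $P_n$ can be computed deterministically in time polynomial in $\log n$ and $t$.*

*If* NETIME $\neq$ ETIME, *then (b) fails for an atomic query in every system that allows first-order conditioning and has a sparse relation.*

**Proof.** Under (a) the oracle of Theorem 11 is in P, which gives (c). Taking $t=10$ gives (b).

Assume (b), and let $A^{\mathrm{bin}}\in\mathrm{EH}$. Run the algorithm on the network of Theorem 12 with $n=2^{a^c}$. For large $a$, comparing the answer with $1/2$ decides whether $a\in A$, in time polynomial in $a$. Hence $A^{\mathrm{bin}}\in\mathrm{ETIME}$, which proves (a). By Corollary 10 this argument applies in each of the systems mentioned, and $\mathrm{NETIME}\subseteq\mathrm{EH}$. □

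Thus a general method for the coarsest approximation in polylogarithmic time would already give fine approximations under improbable evidence, in time polynomial in $\log n$ and (7). The same proof shows that the randomized versions of (b) and (c) are equivalent to $\mathrm{EH}\subseteq\mathrm{BPTIME}(2^{\mathrm O(m)})$. This limits the variance reduction proposed in [14], which in favourable cases makes sampling independent of $n$.

A stronger assumption gives polynomial lower bounds of arbitrary degree. Suppose that some unary language $L$ in the linear-time hierarchy is not decidable in time $\mathrm O(2^{\delta m})$, for some $\delta>0$. Given $k$, choose an integer $r\geq k/\delta$, and apply Corollary 10 to the languages $\{1^j\mid1^{rj+i}\in L\}$ for $0\leq i<r$. If all $r$ resulting queries could be approximated within $1/4$ in time $\mathrm O(n^k)$, then $L$ would be decidable in time $\mathrm O(2^{\delta m})$. Under this assumption, no fixed exponent suffices for all networks.

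## 6. Maximum and minimum

The original definition of relational Bayesian networks [12] also mentions maximum and minimum as combination functions. They are not multilinear, and the proof of Lemma 4 does not cover them. We show that they nevertheless give no new query probabilities, up to vanishing error. The reason is that constant-depth circuits tolerate small relative changes in the probabilities of their inputs.

**Lemma 14.** *Let $g$ be computed by a formula of fixed depth and size $N^{\mathrm O(1)}$. Let $G(\boldsymbol p)$ be its acceptance probability when the inputs are independent with probabilities $p_i$. If $\delta\leq1/2$ and $|p'_i-p_i|\leq\delta\min(p_i,1-p_i)$ for all $i$, then*

$$|G(\boldsymbol p')-G(\boldsymbol p)|\leq\delta(\log N)^{\mathrm O(1)},$$

*with constants depending only on the depth and size bounds.*

**Proof.** At every point $\boldsymbol r$ of the segment from $\boldsymbol p$ to $\boldsymbol p'$ we have $|p'_i-p_i|\leq4\delta r_i(1-r_i)$. It therefore suffices to bound $\sum_ir_i(1-r_i)|\partial_iG(\boldsymbol r)|$ by $(\log N)^{\mathrm O(1)}$.

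Rounding all $r_i$ to $N$ binary digits changes this sum by $\mathrm o(1)$. We can then generate input $i$ by comparing a block of $N$ fair bits with $r_i$, retaining fixed depth and polynomial size. Resampling block $i$ changes the output with probability at least $2r_i(1-r_i)|\partial_iG(\boldsymbol r)|$. Resampling its bits one at a time shows that this probability is at most the expected number of sensitive bits in the block. By (5), these expectations sum to $(\log N)^{\mathrm O(1)}$. □

**Theorem 15.** *Let $\Phi$ be a network that may also use maximum and minimum, and let $\phi$ be a query, without constants if $R$ is nonempty. There is a network $\Phi'$ with only noisy-or and mean, and a nullary atom $\mathsf q$, such that $P^\Phi_{\mathcal A}(\phi)-P^{\Phi'}_{\mathcal A}(\mathsf q)\to0$ as $n\to\infty$, uniformly in $\mathcal A$.*

**Proof.** Minimum reduces to maximum by complementation, and empty multisets can be treated by a first-order case distinction. By Theorem 5 it suffices to construct a sampler for the truth value of $\phi$.

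Suppose that a sampler can toss independent coins with probabilities $p_j$, for polynomially many $j$, and let $p=\max_jp_j$. Fix an integer $a\geq1$ and put $\delta=(\log N)^{-a}$. We first produce a coin whose probability $p'$ satisfies

$$|p'-p|\leq\delta\min(p,1-p)+N^{-a}.\tag{9}$$

Let $M$ be the least power of 2 above $N^{a+1}$, and let $L=\lceil\log N\rceil^{2a+2}$. Draw $y<M$ uniformly, and put $\tau=(2y+1)/(2M)$. For each $j$, test whether $p_j>\tau$ as follows. If $\tau\leq1/2$, toss $\lfloor L/\tau\rfloor$ coins and answer yes if more than $L$ are heads. Otherwise toss $\lfloor L/(1-\tau)\rfloor$ coins and answer yes if fewer than $L$ are tails. Accept if some test answers yes. This is first-order by (A1) and (A3).

By Chernoff's bound, whenever $|p-\tau|>(\delta/8)\min(\tau,1-\tau)$, we accept exactly if $p>\tau$, except with probability $N^{-\omega(1)}$. The remaining thresholds lie within $(\delta/4)\min(p,1-p)$ of $p$. Since $\Pr[\tau<p]$ is within $1/M$ of $p$, (9) follows for large $N$. Errors of the size (2) in the supplied coins do not affect this.

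Now list the occurrences of maximum subformulas as $H_1,\ldots,H_m$, so that each follows its own subformulas and those of earlier declarations. A sampler of *level $i$* generates the relations in order, but may use ideal coins for $H_1,\ldots,H_i$ in the declarations where these occur. Given the preceding relations, the ideal coins are independent and have exactly the probabilities $H_j(\boldsymbol a)$. The proof of Lemma 4 gives a sampler of level $m$.

Given a sampler of level $i$, condition on all coins used before the declaration containing $H_i$. No later declaration uses ideal coins, so the query is now a function of independent bits, of fixed depth and polynomial size. Replace each ideal coin for $H_i$ by an independent coin satisfying (9). Its arguments are simulated as in Lemma 4, using fresh fair coins and fresh ideal coins for subformulas $H_j$ with $j<i$.

Choose $a$ large relative to the depth and size exponent of the level $i$ sampler. By Lemma 14, the first term of (9) changes the query probability by $\mathrm o(1)$. By a union bound over the replaced coins, so does the second. These bounds are uniform in the conditioning and in the placement, and the result has level $i-1$. After $m$ steps we have an ordinary sampler. □

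Consequently Corollary 7, Theorems 9 and 12, and the equivalence of (a) and (b) in Theorem 13 also hold with maximum and minimum. We do not claim this for the statements about entire distributions or relative errors.

## 7. Conclusion

The lower bound of [14] for exact inference came from knowing exactly which sets of domain sizes a model can distinguish. We have obtained the corresponding knowledge for approximate inference in networks with noisy-or and mean. Asymptotically these networks are constant-depth samplers, and first-order conditioning together with one sparse relation already gives their full power. Without predefined relations, the convergence law is replaced by steadiness, and NETIME by the exponential hierarchy. Only $\mathrm O(\log\log n)$ bits of information about $n$ matter for a fixed absolute error, but a network can perform a hard computation on those bits.

The construction of Lemma 6 takes effect only on extremely large domains. It limits what general inference methods can guarantee, and says little about the behaviour of a particular network on a domain of practical size. It also remains open whether the deterministic quasi-polynomial time obtained from Theorem 11 for fixed absolute error can be made polynomial in $n$ without a derandomization assumption.
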